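# Subgradient Projections for the Inconsistent Multiple-Sets Split Feasibility Problem: Dimension-Free Complexity under Individual Error Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many subgradient projections are needed to find an approximate least-squares solution of a multiple-sets split feasibility problem that may have no feasible point. We assume that each of the $N$ sets, taken by itself, obeys an error bound with constant $\kappa$. We also assume that the proximity function, whose gradient is $L$-Lipschitz, has a minimizer within distance $R$ of the starting point and minimal value at most $\bar p$. Put $X=LR^2/\varepsilon\ge1$ and $Y=\bar p/\varepsilon$. Given these constants, our deterministic algorithm minimizes the proximity function to within $\varepsilon$ with

$$O\big(N\sqrt X+\kappa^2(X+NY+XY)\big)$$

subgradient projections. For $N\ge4$, $\kappa\ge2$, $X\ge800$ and sufficiently large dimension, this is optimal up to an absolute constant among all deterministic methods that use values and subgradients of the constraints. In the same range the randomized complexity is $\kappa^2X(1+Y)$, up to a factor $O(\log^2(2+Y))$.

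## 1 Introduction

### 1.1 The inconsistent multiple-sets split feasibility problem

Let $C_1,\dots,C_t\subseteq\mathbb R^n$ and $Q_1,\dots,Q_r\subseteq\mathbb R^m$ be nonempty closed convex sets, and let $A$ be a nonzero $m\times n$ matrix. The *multiple-sets split feasibility problem* (MSSFP) [8] asks for a point that lies in every $C_i$ and is mapped by $A$ into every $Q_j$. In applications such as radiation therapy planning [7], the constraints often contradict each other. The accepted substitute for a solution is then a minimizer, over a simple closed convex set $\Omega$, of the *proximity function*

$$p(x):=\frac12\sum_{i=1}^t\alpha_i\,d(x,C_i)^2+\frac12\sum_{j=1}^r\beta_j\,d(Ax,Q_j)^2. \tag{1}$$

Here $d$ is the Euclidean distance and the weights are positive. We write $N:=t+r$, $p^*:=\min_\Omega p$ and $L:=\sum_i\alpha_i+\|A\|^2\sum_j\beta_j$, and we denote the orthogonal projection onto a set $D$ by $P_D$.

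Orthogonal projections onto nonlinear sets are expensive. If $D=\{y\mid c(y)\le0\}$ for a finite convex function $c$, a cheap alternative is the *subgradient projection* of $y$. This is its projection onto

$$H(y):=\{v\mid c(y)+\langle\xi,v-y\rangle\le0\}\supseteq D,\qquad \xi\in\partial c(y). \tag{2}$$

Censor, Motova and Segal [10] gave two algorithms for the MSSFP. The first uses only subgradient projections, and its convergence theorem requires consistency. Without consistency, the minimizer of $p$ need not even be a fixed point of that algorithm. For example, the equally weighted constraints $x^2-1\le0$ and $3-x\le0$ have the least-squares solution $x=2$, where the two subgradient steps are $-3/4$ and $1$. The second algorithm covers the inconsistent case. It needs orthogonal projections onto approximating sets whose errors satisfy a summability condition, and the cost of producing these sets is left open.

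This raises the question that we answer here: *what does it cost to solve the inconsistent problem with subgradient projections alone?* The only regularity that we assume concerns one set at a time.

**Condition 1** *There is a $\kappa\ge1$ with the following property. For each of the $N$ sets $D$ and every point $y$, one **call** to $D$ at $y$ returns a closed half-space (or the whole space) $H(y)\supseteq D$ such that $d(y,D)\le\kappa\,d(y,H(y))$.*

The half-spaces (2) satisfy this condition if $c$ is $1$-Lipschitz and $d(\cdot,D)\le\kappa\max\{c,0\}$. The Appendix shows how to meet it when $\Omega$ is bounded and each constraint has its own Slater point. Nothing is assumed about the relative position of the sets.

**Definition 2** *For $a,\bar p>0$, the class $\mathcal P(N,\kappa,a,\bar p)$ consists of the problems, in all dimensions, with $N$ sets satisfying Condition 1 and a given point $x^0\in\Omega$, such that $p$ has a minimizer $x^*$ over $\Omega$ with*

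$$L\|x^0-x^*\|^2\le a\qquad\text{and}\qquad p(x^*)\le\bar p.$$

*An **$\varepsilon$-solution** is a point $x\in\Omega$ with $p(x)\le p^*+\varepsilon$. We put $X:=a/\varepsilon$ and $Y:=\bar p/\varepsilon$.*

A method knows $A$, $\Omega$, $x^0$, the weights and the four parameters. It learns about the sets only through calls. In our lower bounds, a call also reveals the value $c(y)$ and the subgradient $\xi$ in (2). All constants hidden in $O$ and $\Theta$ are absolute.

Our main result, Theorem 12, holds for $N\ge4$, $\kappa\ge2$ and $X\ge800$. It says that the worst-case number of calls that the best deterministic method needs for an $\varepsilon$-solution is

$$\Theta\Big(N\sqrt X+\kappa^2\big(X+NY+XY\big)\Big). \tag{3}$$

The term $N\sqrt X$ is what an accelerated method spends when exact projections are available. The two terms containing $Y$ are the price of inconsistency.

* The term $\kappa^2XY$ is the only one of order $\varepsilon^{-2}$, and it does not depend on the number of sets.
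* The term $\kappa^2NY$ is the order of the standard bound for evaluating $p$ just once, at the minimizer, to accuracy $\varepsilon$; see (21).

In Section 2 we build a perturbed projection onto the product of the sets out of subgradient projections. In Section 3 we use it to attain (3) with only $O(\sqrt X+\log(1+Y))$ multiplications by $A$ and $A^T$. Section 4 contains the matching lower bound. In Section 5 we determine the randomized complexity up to a squared logarithm. Our guarantees concern the value of $p$ and the residuals; we do not assert convergence of a sequence of iterates. The lower bounds use a dimension proportional to the number of calls.

### 1.2 Earlier work and the ideas used here

Least-squares solutions of inconsistent problems were computed with orthogonal projections by Combettes [12], Byrne [6] and Censor et al. [8]; see the review [11]. For subgradient projections in the consistent case, see Censor and Lent [9] and Yang [25]. Condition 1 is the linear focusing property of Bauschke and Borwein [3]. Butnariu et al. [5] studied simultaneous subgradient projections with self-adapting relaxation in the inconsistent case.

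General tools can also be applied to (1). One can introduce an auxiliary point in each set and use a constrained subgradient method such as Polyak's [22]. One can also approximate each projection in a gradient method by Haugazeau's algorithm [15], whose $O(1/k)$ rate under an error bound appears in Pang [20]. The usual estimates for this nested scheme give $O(\kappa^2NX(1+Y))$ calls. For small $\varepsilon$, (3) is smaller by a factor of order $N$.

Dadush et al. [13] minimize a Lipschitz convex function over one convex body given by a separation oracle, with a bound analogous to the term $\kappa^2XY$. Woodworth and Srebro [24] showed that the order $N\sqrt X$ is optimal for deterministic minimization of smooth sums. For (1), however, their oracle would have to supply exact projections. We know of no earlier matching bounds for (1) when only half-spaces are available.

Several of our tools are borrowed. The product space is that of Pierra [21], in the form used in [10]. The outer iteration is Nesterov's acceleration [19] in the version of Auslender and Teboulle [2]. Inner loops whose errors telescope come from Lan's gradient sliding [16], and switching between two kinds of steps according to a tolerance goes back to [22]. The lower bounds use resisting oracles [18], and Lemma 9 adapts a construction of [24]. Section 5 uses the multilevel estimator of Blanchet and Glynn [4], as applied to proximal points by Asi et al. [1], and a hard function of Garg et al. [14].

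The idea behind (3) is the following. The point of each set that is nearest to $x^*$, or to $Ax^*$, splits into a part common to all sets in that space and a residual particular to that set. The common part may remain poorly known, but all the sets can search for it together. The residuals must be found separately, but they become better known as the value of $p$ improves. We therefore perform the subgradient projections in a metric that couples the sets, and we tighten the coupling from stage to stage.

## 2 Perturbed projections made of subgradient projections

Let $\mathbf W:=(\mathbb R^n)^t\times(\mathbb R^m)^r$, with the Euclidean norm. A point $\mathbf w\in\mathbf W$ has blocks $w_1,\dots,w_N$. Let $D_1,\dots,D_N$ be the sets $\sqrt{\alpha_i}\,C_i$ followed by the sets $\sqrt{\beta_j}\,Q_j$. Condition 1 is invariant under scaling, so it holds for the $D_l$. Define

$$\mathbf Q:=\prod_{l=1}^ND_l,\qquad \mathbf Ax:=\big(\sqrt{\alpha_1}x,\dots,\sqrt{\alpha_t}x,\sqrt{\beta_1}Ax,\dots,\sqrt{\beta_r}Ax\big).$$

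Then $\|\mathbf A\|^2\le L$ and $p(x)=\frac12d(\mathbf Ax,\mathbf Q)^2$.

The range of $\mathbf A$ lies in the subspace

$$\mathbf V:=\big\{(\sqrt{\alpha_1}x,\dots,\sqrt{\alpha_t}x,\sqrt{\beta_1}y,\dots,\sqrt{\beta_r}y)\ \big|\ x\in\mathbb R^n,\ y\in\mathbb R^m\big\}.$$

The projection $P_{\mathbf V}$ consists of two weighted averages and does not involve $A$. For $\mu\in(0,1)$ put

$$\mathbf B:=\mu\mathbf I+(1-\mu)P_{\mathbf V},\qquad \|\mathbf w\|_\mu^2:=\langle\mathbf w,\mathbf B^{-1}\mathbf w\rangle.$$

We have

$$\|\mathbf w\|_\mu=\|\mathbf w\|\ \text{ for }\mathbf w\in\mathbf V,\qquad \|\mathbf w\|_\mu\le\mu^{-1/2}\|\mathbf w\|\ \text{ for all }\mathbf w. \tag{4}$$

Let $\mathbf E_lv$ have $v$ as its $l$-th block and zeros elsewhere. The $l$-th block of $P_{\mathbf V}\mathbf E_lv$ is $\theta_lv$, where $\theta_l$ is the corresponding ratio $\alpha_i/\sum_{i'}\alpha_{i'}$ or $\beta_j/\sum_{j'}\beta_{j'}$. Hence the $l$-th block of $\mathbf B\mathbf E_lv$ is $\gamma_lv$, where

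$$\gamma_l:=\mu+(1-\mu)\theta_l,\qquad \sum_{l=1}^N\gamma_l\le2+N\mu. \tag{5}$$

The next algorithm produces a substitute $\mathbf y$ for $P_{\mathbf Q}(\mathbf z)$. It also updates a *memory* $\mathbf w$, which is handed on to its next application.

**Algorithm 3 (The sweep)** *The parameters are $\mu\in(0,1)$ and $\tau>0$. The input is a target $\mathbf z\in\mathbf W$ and a memory $\mathbf w\in\mathbf W$. For $l=1,\dots,N$ in turn, do the following.*

**Initialization:** *Set $y_l:=0$ and $\omega:=1$.*

**Iterative step (repeated while $\omega>0$):** *Call $D_l$ at $w_l$, and let $H$ be the answer.*

*(a) If $d(w_l,H)>\tau\sqrt{\gamma_l}$, let $v:=P_H(w_l)$.*

*(b) Otherwise, let $h$ be the largest number in $(0,\omega]$ for which*

$$v:=\frac{w_l+h\gamma_lz_l}{1+h\gamma_l}$$

*satisfies $\|v-w_l\|\le\tau\sqrt{\gamma_l}$. Add $hv$ to $y_l$ and subtract $h$ from $\omega$.*

*In both cases replace $\mathbf w$ by*

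$$\mathbf w':=\mathbf w+\gamma_l^{-1}\mathbf B\mathbf E_l(v-w_l). \tag{6}$$

In case (b) we have $\|v-w_l\|=\frac{h\gamma_l}{1+h\gamma_l}\|z_l-w_l\|$, so $h$ exists and has a closed form. The memory can be stored as the sum of a point of $\mathbf V$ and $N$ separate blocks. A step then takes $O(n+m)$ arithmetic operations.

The output need not be close to $P_{\mathbf Q}(\mathbf z)$. It does, however, satisfy the variational inequality of the projection up to an error that telescopes over successive sweeps. The same inequality controls the number of calls.

**Lemma 4** *Under Condition 1, Algorithm 3 stops after a finite number $T\ge N$ of calls. Its output satisfies*

$$d(\mathbf y,\mathbf Q)\le2\kappa\tau\sqrt{2+N\mu}. \tag{7}$$

*If $\mathbf w$ and $\mathbf w^+$ are the initial and final memories, then for every $\mathbf q\in\mathbf Q$,*

$$\langle\mathbf z-\mathbf y,\mathbf q-\mathbf y\rangle+\frac{\tau^2}2(T-N)\le\frac12\|\mathbf w-\mathbf q\|_\mu^2-\frac12\|\mathbf w^+-\mathbf q\|_\mu^2. \tag{8}$$

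**Proof.** Consider one step (6). We have $w_l'=v$ and $\mathbf B^{-1}(\mathbf w'-\mathbf w)=\gamma_l^{-1}\mathbf E_l(v-w_l)$. Therefore

$$\frac12\|\mathbf w-\mathbf q\|_\mu^2-\frac12\|\mathbf w'-\mathbf q\|_\mu^2=\frac{\langle v-w_l,q_l-v\rangle}{\gamma_l}+\frac{\|v-w_l\|^2}{2\gamma_l}. \tag{9}$$

In case (a), the first term on the right is nonnegative because $q_l\in H$, and the second exceeds $\tau^2/2$. In case (b), we have $v-w_l=h\gamma_l(z_l-v)$, so the first term equals $h\langle z_l-v,q_l-v\rangle$. The second term then equals $\tau^2/2$, except possibly in the last step for the index $l$.

The numbers $h$ belonging to one index sum to at most $1$, and $\langle z_l-v,q_l-v\rangle\ge-\frac14\|z_l-q_l\|^2$. Summing (9) thus bounds the number of steps, so the algorithm stops.

At the end, $y_l=\sum hv$ is a convex combination of the points from case (b). The function $v\mapsto\langle z_l-v,q_l-v\rangle$ is convex, so

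$$\sum h\langle z_l-v,q_l-v\rangle\ge\langle z_l-y_l,q_l-y_l\rangle.$$

Summing (9) over all steps now gives (8).

Finally, in case (b) Condition 1 gives $d(w_l,D_l)\le\kappa\tau\sqrt{\gamma_l}$, and hence $d(v,D_l)\le2\kappa\tau\sqrt{\gamma_l}$. By convexity, the same bound holds for $y_l$. Together with (5), this proves (7). ■

## 3 A subgradient algorithm for the inconsistent MSSFP

Fix a problem in $\mathcal P(N,\kappa,a,\bar p)$ and a minimizer $x^*$ as in Definition 2. Define

$$\mathbf y^*:=P_{\mathbf Q}(\mathbf Ax^*),\qquad \mathbf u^*:=\mathbf Ax^*-\mathbf y^*,$$

so that $p^*=\frac12\|\mathbf u^*\|^2$. Since $\nabla p(x^*)=\mathbf A^T\mathbf u^*$, we have

$$\langle\mathbf u^*,\mathbf A(x-x^*)\rangle\ge0\quad(x\in\Omega),\qquad \langle\mathbf u^*,\mathbf q-\mathbf y^*\rangle\le0\quad(\mathbf q\in\mathbf Q). \tag{10}$$

A stage of our method receives an estimate $\hat{\mathbf u}$ of $\mathbf u^*$, a bound $b$ on its squared error, and a target accuracy $\eta$. Let $s_k:=k/4$ and $S_k:=s_1+\dots+s_k=k(k+1)/8$. Bars denote weighted averages, as in $\bar x^k:=S_k^{-1}\sum_{j=1}^ks_jx^j$. Terms multiplied by $S_0=0$ are omitted.

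**Algorithm 5 (One stage)** *The input is $(\hat{\mathbf u},b,\eta)$.*

**Initialization:** *Put*

$$\mu:=\frac b{a+b},\quad \Delta:=\|\hat{\mathbf u}\|+2\sqrt\eta,\quad \tau:=\frac{\eta}{8\kappa\Delta\sqrt{2+N\mu}},\quad K:=\Big\lceil12\sqrt{(a+b)/\eta}\,\Big\rceil.$$

*Start from the given point $x^0$, with $\mathbf y^0=\mathbf w^0:=\mathbf Ax^0-\hat{\mathbf u}$ and $\mathbf u^0:=\hat{\mathbf u}$.*

**Iterative step:** *For $k=1,\dots,K$ let*

$$\mathbf g^k:=\frac{S_{k-1}\bar{\mathbf u}^{k-1}+s_k\mathbf u^{k-1}}{S_k},\qquad x^k:=P_\Omega\Big(x^{k-1}-\frac{s_k}L\mathbf A^T\mathbf g^k\Big).$$

*Run Algorithm 3 with target $\mathbf y^{k-1}+s_k\mathbf g^k$ and memory $\mathbf w^{k-1}$. Let $\mathbf y^k$ be its output and $\mathbf w^k$ its final memory, and put $\mathbf u^k:=\mathbf Ax^k-\mathbf y^k$.*

**Output:** *$\bar x^K$ and $\bar{\mathbf u}^K$.*

**Lemma 6** *Suppose that $\|\hat{\mathbf u}-\mathbf u^*\|^2\le b$, $0<b\le2\eta$ and $\eta\le a+b$. Then $\bar x^K$ is an $\eta$-solution and $\|\bar{\mathbf u}^K-\mathbf u^*\|^2\le\eta$. Moreover, $K\le13\sqrt{(a+b)/\eta}$, and the number $T$ of calls satisfies*

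$$T\le NK+O\Big(\kappa^2\,\frac{(a+Nb)(p^*+\eta)}{\eta^2}\Big). \tag{11}$$

**Proof.** Let $T_k$ be the number of calls in the $k$-th sweep, and denote

$$\Phi_k:=\frac L2\|x^k-x^*\|^2+\frac12\|\mathbf y^k-\mathbf y^*\|^2+\frac12\|\mathbf w^k-\mathbf y^*\|_\mu^2,$$

$$\Lambda_k:=\frac L2\|x^k-x^{k-1}\|^2+\frac12\|\mathbf y^k-\mathbf y^{k-1}\|^2.$$

The variational inequality of $P_\Omega$ gives

$$s_k\langle\mathbf g^k,\mathbf A(x^k-x^*)\rangle\le L\langle x^{k-1}-x^k,x^k-x^*\rangle.$$

Inequality (8), with $\mathbf q=\mathbf y^*$, gives

$$\begin{aligned}-s_k\langle\mathbf g^k,\mathbf y^k-\mathbf y^*\rangle+\frac{\tau^2}2(T_k-N)\le{}&\langle\mathbf y^{k-1}-\mathbf y^k,\mathbf y^k-\mathbf y^*\rangle\\&+\frac12\|\mathbf w^{k-1}-\mathbf y^*\|_\mu^2-\frac12\|\mathbf w^k-\mathbf y^*\|_\mu^2.\end{aligned}$$

Adding these and expanding the inner products on the right into squares, we obtain

$$s_k\langle\mathbf g^k,\mathbf u^k-\mathbf u^*\rangle+\frac{\tau^2}2(T_k-N)\le\Phi_{k-1}-\Phi_k-\Lambda_k. \tag{12}$$

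Next, $\bar{\mathbf u}^k-\mathbf g^k=(s_k/S_k)(\mathbf u^k-\mathbf u^{k-1})$ and $2s_k^2\le S_k$. Hence

$$\frac{S_k}2\|\bar{\mathbf u}^k-\mathbf g^k\|^2\le\frac14\|\mathbf u^k-\mathbf u^{k-1}\|^2\le\Lambda_k.$$

The affine function $\ell(\mathbf u):=\langle\mathbf g^k,\mathbf u\rangle-\frac12\|\mathbf g^k\|^2$ equals $\frac12\|\mathbf u\|^2-\frac12\|\mathbf u-\mathbf g^k\|^2$. Consequently,

$$\begin{aligned}\frac{S_k}2\|\bar{\mathbf u}^k\|^2&\le S_{k-1}\ell(\bar{\mathbf u}^{k-1})+s_k\ell(\mathbf u^k)+\Lambda_k\\&\le\frac{S_{k-1}}2\|\bar{\mathbf u}^{k-1}\|^2+s_kp^*+s_k\langle\mathbf g^k,\mathbf u^k-\mathbf u^*\rangle+\Lambda_k.\end{aligned} \tag{13}$$

To estimate $\Phi_0$, write $\mathbf y^0-\mathbf y^*=\mathbf A(x^0-x^*)-(\hat{\mathbf u}-\mathbf u^*)$. The first term lies in $\mathbf V$ and has norm at most $\sqrt a$. Using (4), we get

$$\|\mathbf y^0-\mathbf y^*\|^2\le2(a+b),\qquad \|\mathbf w^0-\mathbf y^*\|_\mu\le\sqrt a+\sqrt{b/\mu}\le2\sqrt{a+b}.$$

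Thus $\Phi_0\le4(a+b)$. Combining (12) with (13) and summing over $k$ yields

$$S_K\Big(\frac12\|\bar{\mathbf u}^K\|^2-p^*\Big)+\frac{\tau^2}2(T-NK)\le4(a+b). \tag{14}$$

Since $\eta\le a+b$, we have $K\le13\sqrt{(a+b)/\eta}$ and $18(a+b)\le\eta S_K\le43(a+b)$. As $T\ge NK$, it follows that

$$\frac12\|\bar{\mathbf u}^K\|^2\le p^*+\frac\eta4. \tag{15}$$

We also have $\|\mathbf u^*\|\le\|\hat{\mathbf u}\|+\sqrt{2\eta}$. Together with (15), this shows that $\|\mathbf u^*\|$ and $\|\bar{\mathbf u}^K\|$ are both at most $\Delta$.

By (7) and convexity, $d(\bar{\mathbf y}^K,\mathbf Q)\le\eta/(4\Delta)\le\sqrt\eta/8$. Since $\bar x^K\in\Omega$ and $\bar{\mathbf u}^K=\mathbf A\bar x^K-\bar{\mathbf y}^K$,

$$p(\bar x^K)\le\frac12\Big(\|\bar{\mathbf u}^K\|+\frac\eta{4\Delta}\Big)^2\le p^*+\frac\eta4+\frac\eta4+\frac\eta{128}\le p^*+\eta.$$

Now apply (10) with $x=\bar x^K$ and $\mathbf q=P_{\mathbf Q}(\bar{\mathbf y}^K)$. This gives

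$$\langle\mathbf u^*,\bar{\mathbf u}^K-\mathbf u^*\rangle\ge-\|\mathbf u^*\|\,d(\bar{\mathbf y}^K,\mathbf Q)\ge-\frac\eta4,$$

and therefore

$$\frac12\|\bar{\mathbf u}^K\|^2-p^*\ge\frac12\|\bar{\mathbf u}^K-\mathbf u^*\|^2-\frac\eta4. \tag{16}$$

Inequalities (15) and (16) prove that $\|\bar{\mathbf u}^K-\mathbf u^*\|^2\le\eta$. Inserting (16) into (14) gives

$$T-NK\le\frac{30(a+b)}{\tau^2}=1920\,\kappa^2\,\frac{\big(2a+(N+2)b\big)\Delta^2}{\eta^2}.$$

Finally, $\Delta\le\|\mathbf u^*\|+(2+\sqrt2)\sqrt\eta$, so $\Delta^2\le4p^*+24\eta$, and (11) follows. ■

In the last term of (11), the number of sets multiplies $b$ but not $a$. Each stage reduces $b$, and the full method takes advantage of this.

**Algorithm 7 (The coupled subgradient projections algorithm)**

**Initialization:** *Let $J$ be the least nonnegative integer with $2^J\varepsilon\ge\bar p$. Put $\eta_j:=2^j\varepsilon$, $\hat{\mathbf u}_J:=\mathbf 0$ and $b_J:=2\bar p$.*

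**Iterative step:** *For $j=J,J-1,\dots,0$, run Algorithm 5 with input $(\hat{\mathbf u}_j,b_j,\eta_j)$. Let $\hat{\mathbf u}_{j-1}$ be the residual that it returns, and put $b_{j-1}:=\eta_j$.*

**Output:** *The pair $(x,\mathbf u)$ returned by the last stage.*

**Theorem 8** *Let $X\ge1$. On every problem in $\mathcal P(N,\kappa,a,\bar p)$, Algorithm 7 returns an $\varepsilon$-solution $x$ and a vector $\mathbf u$ with $\|\mathbf u-\mathbf u^*\|^2\le\varepsilon$. With $Y^*:=p^*/\varepsilon$, the number of calls is*

$$O\Big(N\sqrt X+\kappa^2\big(X+NY^*+XY^*\big)+\kappa^2N\log(1+Y)\Big). \tag{17}$$

*The number of multiplications by $A$ and $A^T$, and of projections onto $\Omega$, is $O(\sqrt X+\log(1+Y))$.*

**Proof.** We first check the hypotheses of Lemma 6. In the first stage, $\|\mathbf u^*\|^2\le2\bar p=b_J\le2\eta_J$. Also, $\eta_J\le a$ if $J=0$, and $\eta_J<b_J$ if $J\ge1$. In each later stage $b_j=2\eta_j$, and the error bound on $\hat{\mathbf u}_j$ comes from the preceding stage. So the lemma applies throughout, and the last stage gives the asserted accuracy.

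Stage $j$ has at most $13(\sqrt{a/\eta_j}+\sqrt2)$ iterations. The total is $O(\sqrt X+\log(1+Y))$. Each iteration uses $A$, $A^T$ and $P_\Omega$ once, and $Ax^0$ is computed once.

Since $b_j\le2\eta_j$, the last term of (11) is at most a constant times

$$\kappa^2\Big(\frac{ap^*}{\eta_j^2}+\frac a{\eta_j}+\frac{Np^*}{\eta_j}+\frac{Nb_j}{\eta_j}\Big).$$

The first three terms sum geometrically over $j$. The sum $\sum_jb_j/\eta_j$ equals $2Y$ if $Y\le1$, and is at most $2(J+1)$ otherwise. In both cases it is $O(\log(1+Y))$. This proves (17). ■

Since $Y^*\le Y$ and $\log(1+Y)\le Y$, the bound (17) implies the upper bound in (3). It also shows that overestimating $p^*$ costs only an additive logarithmic term. In high dimension, the order $\sqrt X$ of the matrix multiplications is needed already for linear systems [17].

## 4 Lower bounds

Throughout this section $N\ge4$, $\kappa\ge2$ and $X\ge800$. All our examples have $A=I$, $\Omega=\mathbb R^n$, $x^0=0$ and weights $1/N$. Thus $L=1$, and we write $R:=\sqrt a$. Put $M:=\lfloor N/2\rfloor$, so that $2/5\le M/N\le1/2$. If $N$ is odd, one constraint function is identically zero.

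We say that a deterministic method *succeeds with $T$ calls* if it finds an $\varepsilon$-solution of every problem in $\mathcal P(N,\kappa,a,\bar p)$ using at most $T$ calls. We build each example while the method runs, in such a way that all answers are correct for the finished problem. Any dimension $n\ge2T+3$ leaves room for the orthogonality requirements below.

The first lemma realizes the argument of [24, Section 4] with distances to affine sets.

**Lemma 9** *No deterministic method succeeds with $\lfloor M/2\rfloor\lfloor\sqrt X/5\rfloor$ calls.*

**Proof.** Let $K:=\lfloor\sqrt X/5\rfloor$. Adding dummy calls if necessary, divide the calls into $K$ rounds of $\lfloor M/2\rfloor$ calls each. Split $2M$ of the sets into an odd group and an even group of equal size.

After round $k$, let $I_k$ consist of the indices, in the group with the parity of $k$, that were not called in that round. Then $|I_k|\ge M/2\ge N/5$. At the same time, choose a unit vector $v_k$ orthogonal to $v_1,\dots,v_{k-1}$ and to all points queried so far. Choose $v_K$ orthogonal also to the output $\hat x$. Define

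$$\ell_1(x):=\langle v_1,x\rangle-\frac R{\sqrt K},\qquad \ell_k(x):=\langle v_k-v_{k-1},x\rangle\quad(2\le k\le K).$$

Let $C_i:=\{x\mid\ell_k(x)=0\text{ whenever }i\in I_k\}$, with constraint function $d(\cdot,C_i)$. On $C_i$ itself we return the subgradient $0$. Condition 1 holds. The point $(R/\sqrt K)\sum_kv_k$ has norm $R$ and lies in every set, so the problem belongs to the class and $p^*=0$.

Gradients $\nabla\ell_k$ whose indices have the same parity are orthogonal. Hence

$$x-P_{C_i}(x)=\sum_{k:\,i\in I_k}\ell_k(x)\frac{\nabla\ell_k}{\|\nabla\ell_k\|^2}.$$

If $C_i$ is called at $x$ in round $k$, then $i\notin I_k$ and $\ell_j(x)=0$ for all $j>k$. The answer therefore depends only on choices already made.

Finally, $\sum_k\ell_k(\hat x)=-R/\sqrt K$ and $\|\nabla\ell_k\|^2\le2$. By the Cauchy–Schwarz inequality,

$$p(\hat x)\ge\frac1{2N}\cdot\frac N5\cdot\frac12\sum_k\ell_k(\hat x)^2\ge\frac{R^2}{20K^2}>\varepsilon.\qquad■$$

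The other three terms of (3) come from $M$ pairs of disjoint sets. Put $h:=\sqrt{\bar p}$, define $\zeta>0$ by $2h\zeta+\zeta^2/2=25\varepsilon$, and let

$$\delta:=4\zeta/\kappa,\qquad \rho:=15\sqrt\varepsilon.$$

Since $\zeta\le\min\{25\varepsilon/(2h),\sqrt{50\varepsilon}\}$, we have

$$\delta\le\rho,\qquad \rho^2\le\frac{R^2}2,\qquad \frac1{\delta^2}\ge\frac{\kappa^2(\bar p+\varepsilon)}{5000\,\varepsilon^2}. \tag{18}$$

Write points of $\mathbb R^n$ as $(x,s)\in\mathbb R^{n-1}\times\mathbb R$. Given nonnegative, convex, $1$-Lipschitz functions $g^+$ and $g^-$, define

$$c^\pm(x,s):=\frac12g^\pm(x)+\frac{h\mp s}\kappa,\qquad C^\pm:=\{c^\pm\le0\}=\Big\{(x,s)\ \Big|\ \pm s\ge h+\frac\kappa2g^\pm(x)\Big\}. \tag{19}$$

The functions $c^\pm$ are $1$-Lipschitz. Changing only $s$ shows that $d(\cdot,C^\pm)\le\kappa\max\{c^\pm,0\}$. So Condition 1 holds.

**Lemma 10** *The sum $d((x,s),C^+)^2+d((x,s),C^-)^2$ is always at least $2\bar p$. It is at least $2\bar p+25\varepsilon$ if $g^+\ge\delta/2$ on the closed ball of radius $5\sqrt\varepsilon$ about $x$.*

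**Proof.** Let $(x^\pm,s^\pm)$ be the nearest points in $C^\pm$. The sum is at least $\|x-x^+\|^2+\frac12(s^+-s^-)^2$, and $s^+-s^-\ge2h$. This proves the first claim, and also the second when $\|x-x^+\|>5\sqrt\varepsilon$. In the remaining case $s^+\ge h+\kappa\delta/4=h+\zeta$, and $\frac12(2h+\zeta)^2=2\bar p+25\varepsilon$. ■

**Lemma 11** *No deterministic method succeeds with $T$ calls if either*

*(i) $T\delta^2\le R^2/2$, or*

*(ii) $T\delta^2\le M\min\{\varepsilon,\bar p\}$.*

**Proof.** Put $\sigma:=1$ in case (i) and $\sigma:=-1$ in case (ii). We may assume that exactly $T$ calls are made.

When the $k$-th call is made, at a point $(x^k,s^k)$, choose a unit vector $v_k$ orthogonal to $x^1,\dots,x^k$ and to $v_1,\dots,v_{k-1}$. When the output $(\hat x,\hat s)$ is announced, choose a unit vector $v_0$ orthogonal to $\hat x$ and to all the $x^k$ and $v_k$. Let $I_i$ be the set of those $k$ for which the $k$-th call is addressed to the $i$-th pair. Define this pair by (19), with

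$$g_i^+(x):=\max\Big\{0,\ \delta-\frac\delta\rho\langle v_0,x\rangle,\ \max_{k\in I_i}\big(\delta-\langle v_k,x\rangle\big)\Big\}.$$

The function $g_i^-$ is defined in the same way, with $\sigma v_k$ in place of $v_k$ for $k\ge1$. These functions are $1$-Lipschitz by (18).

Let $k\in I_i$. At $x^k$, the piece containing $v_0$ and all pieces with index at least $k$ have the value $\delta$. So the maximum is attained by a piece with index in $I_i\cap\{1,\dots,k\}$. We answer the $k$-th call using the first such piece. This answer depends only on choices already made.

Since $\langle v_0,\hat x\rangle=0$, every $g_i^+$ is at least $2\delta/3$ within distance $5\sqrt\varepsilon$ of $\hat x$. Lemma 10 gives

$$p(\hat x,\hat s)\ge\frac M{2N}(2\bar p+25\varepsilon). \tag{20}$$

It remains to locate a minimizer.

In case (i), consider the point $(\rho v_0+\delta\sum_{k\ge1}v_k,\,0)$. Its squared norm is $\rho^2+T\delta^2\le R^2$. All the $g_i^\pm$ vanish at its first component, so its distance from each $C_i^\pm$ is $h$. By Lemma 10 it is a minimizer, and $p^*=M\bar p/N\le\bar p$.

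In case (ii), we claim that $(\rho v_0,0)$ is a minimizer. Deleting the piece containing $v_0$ enlarges the sets and gives a proximity function $\tilde p\le p$. The function $\tilde p$ is convex, even, and invariant under translations along $(v_0,0)$. It is therefore minimal at $(\rho v_0,0)$. The projections of this point onto the enlarged sets satisfy $\langle v_0,x\rangle=\rho$. The deleted piece vanishes there, so these projections lie in the original sets. Hence $p=\tilde p$ at $(\rho v_0,0)$, which proves the claim.

This minimizer has norm at most $R$. The points $(\rho v_0\pm\delta\sum_{k\in I_i}v_k,\ \pm h)$ lie in $C_i^\pm$, so

$$p^*\le\frac{2M\bar p+2T\delta^2}{2N}\le\frac M{2N}\big(2\bar p+2\min\{\varepsilon,\bar p\}\big)\le\bar p.$$

In both cases the problem belongs to the class. By (20), the error of the output is at least $23\varepsilon M/(2N)>\varepsilon$. ■

We can now state the main result.

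**Theorem 12** *Let $N\ge4$, $\kappa\ge2$ and $X\ge800$. The least $T$ for which some deterministic method finds an $\varepsilon$-solution of every problem in $\mathcal P(N,\kappa,a,\bar p)$, in every dimension, with at most $T$ calls is*

$$\Theta\Big(N\sqrt X+\kappa^2\big(X+NY+XY\big)\Big).$$

*Algorithm 7 attains this order.*

**Proof.** The upper bound is Theorem 8. Lemma 9 gives a lower bound of order $N\sqrt X$. By (18), Lemma 11(i) gives one of order $\kappa^2X(1+Y)$. Since $\min\{\varepsilon,\bar p\}(\bar p+\varepsilon)\ge\varepsilon\bar p$, Lemma 11(ii) gives one of order $\kappa^2NY$. The largest of the three bounds is at least their mean. ■

Letting $\kappa\to\infty$ shows that no dimension-free bound is possible if Condition 1 is simply dropped. At the other extreme, $\kappa=1$ means that a call yields the exact projection, so the lower bound must keep $\kappa$ away from $1$.

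## 5 Randomized methods

The two terms of (3) that contain $N$ can be removed by sampling the sets, at the cost of a squared logarithm. We need an estimator of the residual $z-P_D(z)$. It combines Haugazeau's algorithm [15, 20] with the multilevel device of [1, 4].

**Lemma 13** *Let $D$ satisfy Condition 1, let $J\ge0$ be an integer, and put $d:=d(z,D)$. With at most $(J+1)\lceil4\kappa^2\rceil$ calls in expectation, one can produce a random vector $\hat v$ such that $\mathbb E\|\hat v\|^2\le12(J+1)d^2$ and*

$$\frac12d(z',D)^2\ge\frac12(1-2^{-J})d^2+\langle\mathbb E\hat v,z'-z\rangle\qquad\text{for all }z'.$$

**Proof.** Put $y_0:=z$ and $G_k:=\{y\mid\langle z-y_k,y-y_k\rangle\le0\}$. Let $y_{k+1}$ be the projection of $z$ onto $G_k\cap H(y_k)$. By induction, $D\subseteq G_k$. If $d=0$, then every $y_k$ equals $z$ and the estimator below is zero, so assume that $d>0$.

Every $y\in G_k$ satisfies $\|z-y\|^2\ge\|z-y_k\|^2+\|y-y_k\|^2$. Put $\Gamma_k:=d^2-\|z-y_k\|^2$. Taking $y=P_D(z)$ gives $\|P_D(z)-y_k\|^2\le\Gamma_k$. Taking $y=y_{k+1}$ gives

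$$\Gamma_k-\Gamma_{k+1}\ge\frac{d(y_k,D)^2}{\kappa^2}\ge\frac{(d-\|z-y_k\|)^2}{\kappa^2}\ge\frac{\Gamma_k^2}{4\kappa^2d^2}.$$

Thus $1/\Gamma_k$ increases by at least $1/(4\kappa^2d^2)$ in each step, until $\Gamma_k$ vanishes. It follows that

$$\Gamma_k\le4\kappa^2d^2/k. \tag{21}$$

Let $v_{-1}:=0$ and $v_j:=z-y_{k_j}$, where $k_j:=2^j\lceil4\kappa^2\rceil$. Then $\Gamma_{k_j}\le2^{-j}d^2$, and so $\|v_j-v_{j-1}\|^2\le6\cdot2^{-j}d^2$ for $j\ge0$.

Draw $j\in\{0,\dots,J\}$ with probability $\pi_j$ proportional to $2^{-j}$, and return $\hat v:=(v_j-v_{j-1})/\pi_j$. Since $2^{-j-1}\le\pi_j\le2^{-j}$, the bounds on the cost and on the second moment hold. Moreover, $\mathbb E\hat v=v_J$.

The convex function $\frac12d(\cdot,G_{k_J})^2$ lies below $\frac12d(\cdot,D)^2$. At $z$ it has gradient $v_J$ and value at least $\frac12(1-2^{-J})d^2$. This gives the last assertion. ■

**Theorem 14** *Consider randomized methods that return $x\in\Omega$ with $\mathbb E\,p(x)\le p^*+\varepsilon$ on every problem in $\mathcal P(N,\kappa,a,\bar p)$.*

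*(i) If $X\ge1$, there is such a method that makes $O\big(\kappa^2X(1+Y)\log^2(2+Y)\big)$ calls in expectation.*

*(ii) If $N\ge4$, $\kappa\ge2$ and $X\ge800$, then every such method makes, on some problem of sufficiently large dimension, an expected number of calls that is at least a positive absolute constant times $\kappa^2X(1+Y)$.*

**Proof.** (i) Let $A_l$ be the $l$-th block of $\mathbf A$, so that $\sum_l\|A_l\|^2=L$. Put

$$\vartheta:=\frac1{8(1+Y)},\qquad J:=\lceil\log_2(1/\vartheta)\rceil,\qquad s:=\frac\vartheta{12(J+1)L}.$$

At the current point $x$, draw $l$ with probability $q_l:=\|A_l\|^2/L$. Compute $\hat v$ for $D_l$ at $A_lx$, let $g:=q_l^{-1}A_l^T\hat v$, and move to $x^+:=P_\Omega(x-sg)$. By Lemma 13,

$$\mathbb E\|g\|^2\le24(J+1)Lp(x),\qquad \langle\mathbb Eg,x-x^*\rangle\ge(1-\vartheta)p(x)-p^*.$$

Therefore

$$\mathbb E\|x^+-x^*\|^2\le\|x-x^*\|^2-2s\big((1-2\vartheta)p(x)-p^*\big).$$

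Let $\bar x$ be the mean of the first $K:=\lceil a/(Ls\varepsilon)\rceil$ points, starting with $x^0$. Summation and convexity give

$$(1-2\vartheta)\big(\mathbb E\,p(\bar x)-p^*\big)\le2\vartheta p^*+\frac\varepsilon2\le\frac{3\varepsilon}4.$$

Since $1-2\vartheta\ge3/4$, the accuracy is as required. There are $O((J+1)X(1+Y))$ steps, each with an expected cost of $O(\kappa^2(J+1))$ calls.

(ii) We use the setting of Section 4 and the random signs of [14]. Let $K:=\lfloor R^2/\delta^2\rfloor$, so that $K\delta^2\ge R^2/2$. Draw independent uniform signs $\sigma_1,\dots,\sigma_K$. Take $M$ identical pairs (19), in which both $g^+$ and $g^-$ equal

$$g(x):=\max\Big\{0,\ \max_{k\le K}(\delta-\sigma_kx_k)\Big\},\qquad x\in\mathbb R^K.$$

The point $(\delta\sigma,0)$ is a minimizer of norm at most $R$, and $p^*=M\bar p/N$.

At a call, order the pieces by decreasing $|x_k|$, breaking ties by index and placing the constant piece last. Answer with the first maximal piece. To find this answer, it suffices to inspect the still unknown signs in this order until one with $\sigma_kx_k\le0$ appears, because no later piece can be larger.

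Each inspection ends the search with conditional probability at least $1/2$. So a call reveals at most two signs in expectation. Given the history, the signs not yet inspected remain independent and uniform.

Suppose that the expected number of calls is at most $K/16$ on every problem. Let $Z$ count the indices with $\sigma_k\hat x_k\le0$, where $(\hat x,\hat s)$ is the output. Then $\mathbb EZ\ge\frac12(K-K/8)=7K/16$. As $Z\le K$, the event $Z\ge K/4$ has probability at least $1/4$.

On this event, every $x$ with $g(x)<\delta/2$ satisfies

$$\|x-\hat x\|^2>\frac{K\delta^2}{16}\ge\frac{R^2}{32}\ge25\varepsilon.$$

By Lemma 10, the error is then at least $25\varepsilon M/(2N)\ge5\varepsilon$. So the expected error exceeds $\varepsilon$ for some choice of the signs, which is a contradiction. The assertion follows from (18). ■

In the range of Theorem 12, if $N\le\sqrt X$, then (3) has order $\kappa^2X(1+Y)$. Thus, once $\varepsilon$ is small enough, the deterministic Algorithm 7 is optimal up to an absolute constant among randomized methods as well. We do not know whether the squared logarithm in Theorem 14(i) is necessary for large $N$.

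## Appendix: Obtaining the error bound from Slater points

The following proposition applies to each of the $N$ sets separately. Its first step is the classical error bound of Robinson [23].

**Proposition 15** *Let $\Omega$ be bounded, let $D=\{y\mid c(y)\le0\}$ be one of the sets, with $c$ finite and convex, and suppose that $c(\hat y)=-\nu<0$. Let $B$ be a closed ball about $\hat y$, of radius $\varrho$, that contains $\Omega$ if $D$ is some $C_i$, or $A\Omega$ if $D$ is some $Q_j$. Let $G$ bound the norms of the subgradients of $c$ on $B$.*

*Then replacing $D$ by $D\cap B$ does not change $p$ on $\Omega$. The set $D\cap B$ satisfies Condition 1 with $\kappa=1+2\varrho G/\nu$, and each call uses one value and one subgradient of $c$.*

**Proof.** The map $P_D$ is nonexpansive and fixes $\hat y$, so it maps $B$ into $B$. Hence $d(y,D\cap B)=d(y,D)$ for $y\in B$, which proves the first claim.

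If $y\in B$ and $c(y)>0$, then by convexity the point $y+\frac{c(y)}{c(y)+\nu}(\hat y-y)$ lies in $D$. With $\kappa_0:=\varrho G/\nu$ and $H(y)$ as in (2), this gives

$$d(y,D)\le\varrho\,c(y)/\nu\le\kappa_0\,d(y,H(y)).$$

For arbitrary $y$, put $y':=P_B(y)$ and $H':=\{v\mid\langle y-y',v-y'\rangle\le0\}$. Both $H'$ and $H(y')$ contain $D\cap B$, and

$$d(y,D\cap B)\le\|y-y'\|+\kappa_0\,d(y',H(y'))\le(1+\kappa_0)\,d(y,H')+\kappa_0\,d(y,H(y')).$$

It suffices to return whichever of $H'$ and $H(y')$ is farther from $y$. ■
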